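# Expected *p*-Values of Pure Significance Tests for Multinomial and Binomial Distributions: the Equal-Cell Maximum

Claude

*Autonomous unpublished manuscript*

**Abstract.** Perlman (2024) showed that among multinomial distributions with $k$ cells and $n$ trials, the one with equal cell probabilities is nearest to the uniform distribution in Kullback–Leibler divergence. He conjectured that its pure significance test also has the largest expected $p$-value under the uniform alternative. For $k=2$ we prove this for every $n\ne2$ and show that it fails at exactly two points when $n=2$. For general $k$ we prove it whenever $n\le ck^3$, where $c>0$ is an absolute constant. For large $k$ and all $n$ it holds within a factor $1+e^{-ck}$, and it holds asymptotically as $k+n\to\infty$ in any manner. The numbered conjectures on the ordered binomial distribution and on repeated observations are also settled.

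## 1. Pure significance tests.

Let $k\ge2$, $n\ge1$, and let $\mathcal S$ be the set of $\mathbf x\in\{0,1,\dots\}^k$ with $\sum x_j=n$. The multinomial probability mass function (pmf) with cell probabilities $\mathbf p$ is $f_{\mathbf p}(\mathbf x)=\binom n{\mathbf x}\prod p_j^{x_j}$. Its *pure significance test* assigns to an observation $\mathbf y$ the $p$-value $\mathrm P_{\mathbf p}[f_{\mathbf p}(\mathbf X)\le f_{\mathbf p}(\mathbf y)]$. If $\mathbf y$ is uniform on $\mathcal S$, the *expected $p$-value* (EPV) is $Q(\mathbf p)/|\mathcal S|$, where
$$Q(\mathbf p)=\sum_{\mathbf x,\mathbf y\in\mathcal S}f_{\mathbf p}(\mathbf x)\,1\{f_{\mathbf p}(\mathbf x)\le f_{\mathbf p}(\mathbf y)\}.$$

Write $\mathbf p_{\rm ecp}=(1/k,\dots,1/k)$ for the equal-cell-probability (ecp) vector. In [P], Perlman (2024) proved that $f_{\rm ecp}$ is the multinomial pmf closest to uniform in Kullback–Leibler divergence. His Conjecture 3.3 is the EPV analogue:
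$$Q(\mathbf p)<Q(\mathbf p_{\rm ecp})\qquad\text{for all }\mathbf p\ne\mathbf p_{\rm ecp}.\tag{1}$$
The cases treated in [P] are degenerate $\mathbf p$ and, for $k=2$ only, $p$ near $0$, $\frac12$ or $1$, and $n=3,4,5$. We know of no later progress on (1).

Apart from its treatment of ties, $Q$ is the expected number of guesses studied by Massey (1994) and Arikan (1996). Arikan's bounds in terms of $\sum\sqrt{f_{\mathbf p}}$ differ by a logarithmic factor, so they do not decide (1). The analogue of (1) for Shannon entropy is due to Mateev (1978) and Shepp and Olkin (1981).

Section 2 expresses $Q$ as a mean square of an exponential sum. In Section 3 this yields (1) for $n\le ck^3$, and a near-exact form of (1) for all $n$ (Theorem 3.1). Section 4 decides the binomial case completely (Theorem 4.1). Section 5 proves Conjecture 7.4 of [P] and disproves Conjectures 7.5 and 7.6, and Section 6 disproves Conjecture 8.1. The longer proofs are in the two appendices.

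## 2. A mean-square formula for the EPV.

For real $t$ put $s=\frac12+it$, with $0^s=0$, and define
$$Z_{\mathbf p}(t)=\sum_{\mathbf x\in\mathcal S}f_{\mathbf p}(\mathbf x)^s,\qquad A_{\mathbf p}(t)=\frac{|Z_{\mathbf p}(t)|}{Z_{\rm ecp}(0)},$$
$$\langle h\rangle=\frac1{4\pi}\int_{\mathbb R}\frac{h(t)\,dt}{t^2+\frac14}+\lim_{T\to\infty}\frac1{4T}\int_{-T}^Th(t)\,dt.$$
Thus $\langle1\rangle=1$. Let $\langle h\rangle_{\rm lo}$ be the part of the first term with $|t|\le1$, and let $\langle h\rangle_{\rm hi}=\langle h\rangle-\langle h\rangle_{\rm lo}$.

**Lemma 2.1.** $Q(\mathbf p)=Z_{\rm ecp}(0)^2\langle A_{\mathbf p}^2\rangle$.

**Proof.** With $f=f_{\mathbf p}$,
$$2Q(\mathbf p)=\sum_{\mathbf x,\mathbf y}\min(f(\mathbf x),f(\mathbf y))+\sum_{f(\mathbf x)=f(\mathbf y)}f(\mathbf x).$$
The second sum is the long-run mean of $|Z_{\mathbf p}|^2$. For the first, use
$$\min(a,b)=\sqrt{ab}\,e^{-|\log(a/b)|/2}=\frac1{2\pi}\int\frac{a^sb^{\bar s}\,dt}{t^2+\frac14}.\qquad\square$$

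Let $W(v)$ be the probability that $\log f_{\rm ecp}(\mathbf X)=v$ when $\mathbf X$ has pmf $\sqrt{f_{\rm ecp}}/Z_{\rm ecp}(0)$, and let $\tau=\max_vW(v)$. Part (i) below is a discrete Nash-type inequality. Part (ii) is the classical majorant principle (cf. Montgomery (1994), Chapter 7).

**Lemma 2.2.** (i) $\langle A_{\rm ecp}^2\rangle_{\rm hi}\ge\tau^2/2$, and $\langle|1-e^{i\gamma t}|^2A_{\rm ecp}^2\rangle_{\rm hi}\ge\tau^3/16$ for every real $\gamma\ne0$.

(ii) The integral of $A_{\mathbf p}^2$ over any interval of length $T$ is at most $2\int_{-T}^TA_{\mathbf p}^2$.

**Proof.** (i) The two long-run means are $\sum W(v)^2$ and $\sum(W(v)-W(v+\gamma))^2$. Start at a maximizer of $W$ and take steps of size $\gamma$. Since $\sum W=1$, a value at most $\tau/2$ is reached within $2/\tau$ steps. By Cauchy–Schwarz the second sum is at least $\tau^3/8$.

(ii) The function $A_{\mathbf p}^2$ is an exponential sum with nonnegative coefficients, and $(1-|t|/T)_+$ has a nonnegative Fourier transform. Hence $\int(1-|t|/T)_+A_{\mathbf p}(t_0+t)^2dt$ is largest at $t_0=0$. $\square$

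## 3. The multinomial case.

**Theorem 3.1.** There are absolute constants $c>0$ and $k_0$ such that:

(i) inequality (1) holds whenever $n\le ck^3$;

(ii) $Q(\mathbf p)\le(1+e^{-ck})\,Q(\mathbf p_{\rm ecp})$ for all $k\ge k_0$, all $n$ and all $\mathbf p$;

(iii) $\sup_{\mathbf p}Q(\mathbf p)/Q(\mathbf p_{\rm ecp})\to1$ as $k+n\to\infty$.

We argue along a sequence of triples $(k,n,\mathbf p)$ with
$$k\to\infty,\qquad\mathbf p\ne\mathbf p_{\rm ecp},\qquad\lambda:=n/k\to\lambda_\infty\in[0,\infty].$$
Positive constants $c,C$ may change from line to line and may depend on the sequence. Inequalities are asserted from some term on. Fix also any sequence $\varepsilon\to0$ with $\varepsilon k/\log k\to\infty$. A quantity is *negligible* ("negl.") if it is $O(e^{-\varepsilon k})$, uniformly in $t$. Put
$$V=\lambda\sum_j\big(\sqrt{kp_j}-1\big)^2.$$
The next four lemmas are proved in Appendix 1.

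**Lemma 3.2.** $\tau\ge\exp\{-Ck^{1/2}(1+\lambda)^{1/4}\}$. If $\lambda_\infty=\infty$ then $\langle A_{\rm ecp}^2\rangle_{\rm lo}\ge c/\sqrt k$.

**Lemma 3.3.** Suppose that $\lambda_\infty<\infty$ and set $V^*=0$, or suppose that $\lambda_\infty=\infty$ and $V\to0$ and set $V^*=V$. Then there is $\gamma=\gamma(\mathbf p)\ne0$ such that for all real $t$,
$$A_{\mathbf p}(t)^2\le e^{2V^*}\Big(1-\frac ck|1-e^{i\gamma t}|^2\Big)A_{\rm ecp}(t)^2+\text{negl.}$$

**Lemma 3.4.** If $\lambda_\infty=\infty$ then, along a subsequence, either $\langle A_{\mathbf p}^2\rangle=o(k^{-1/2})$ or both of the following hold:
$$\langle A_{\mathbf p}^2\rangle_{\rm lo}\le\langle A_{\rm ecp}^2\rangle_{\rm lo}-\frac{cV}{\lambda\sqrt k}+\text{negl.},\tag{2}$$
$$\langle A_{\mathbf p}^2\rangle_{\rm hi}+\langle A_{\rm ecp}^2\rangle_{\rm hi}\le\frac C{\lambda^{3/2}\sqrt k}+\text{negl.}\tag{3}$$

**Lemma 3.5.** If instead $k$ is fixed and $n\to\infty$, then $\sup_{\mathbf p}Q(\mathbf p)/Q(\mathbf p_{\rm ecp})\to1$.

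**Proof of Theorem 3.1.** We claim that along a subsequence
$$\langle A_{\mathbf p}^2\rangle\le\langle A_{\rm ecp}^2\rangle-c\tau^3/k+\text{negl.}\tag{4}$$
For $\lambda_\infty<\infty$ this follows from Lemmas 3.3 and 2.2(i). For $\lambda_\infty=\infty$ apply Lemma 3.4. In its first alternative, Lemma 3.2 gives $\langle A_{\mathbf p}^2\rangle\le\langle A_{\rm ecp}^2\rangle_{\rm lo}$. In the second, if $V$ is bounded away from $0$, (2) and (3) give the same bound up to a negligible term. In both cases (4) follows from $\langle A_{\rm ecp}^2\rangle_{\rm hi}\ge\tau^2/2$. Otherwise we may assume $V\to0$. Then Lemmas 3.3 and 2.2(i), with (3), give
$$\langle A_{\mathbf p}^2\rangle_{\rm hi}\le\langle A_{\rm ecp}^2\rangle_{\rm hi}-\frac{c\tau^3}k+\frac{CV}{\lambda^{3/2}\sqrt k}+\text{negl.},$$
and adding (2) proves (4).

If (i) were false, there would be a sequence with $n=o(k^3)$, $\mathbf p\ne\mathbf p_{\rm ecp}$ and $Q(\mathbf p)\ge Q(\mathbf p_{\rm ecp})$. Then $k\to\infty$, and $\tau=e^{-o(k)}$ by Lemma 3.2. This contradicts (4) if $\varepsilon\to0$ slowly enough.

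If (ii) were false, there would be a sequence with $k\to\infty$ and $Q(\mathbf p)\ge(1+e^{-o(k)})Q(\mathbf p_{\rm ecp})$. Lemmas 3.2 and 2.2(i) give $\langle A_{\rm ecp}^2\rangle\ge e^{-o(k)}$ for every $\lambda_\infty$, so (4) is again contradicted. Finally, (iii) follows from (ii) and Lemma 3.5. $\square$

**Remark 3.6.** The proof gives no numerical values for $c$ and $k_0$. The exact inequality (1) remains open when $k\ge3$ and $n>ck^3$. $\square$

## 4. The binomial case ($k=2$).

Write $q=1-p$, $f_p(x)=\binom nxp^xq^{n-x}$, and $Q(p)$ for $Q((p,q))$. The following result (proved in Appendix 2) settles the equivalent Conjectures 5.1 and 7.2 of [P].

**Theorem 4.1.** If $p\ne\frac12$ then $Q(p)<Q(\frac12)$, except when $n=2$ and $p\in\{\frac13,\frac23\}$. At those two points $Q(p)=\frac{19}9>2=Q(\frac12)$.

**Remark 4.2.** Thus (1) is false without some restriction on $(k,n)$. The point $p=\frac23$ is the endpoint $n/(n+1)$ in Proposition 5.2(i) of [P], whose proof overlooks the tie $f_p(n-1)=f_p(n)$ there. $\square$

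## 5. The ordered binomial distribution.

Arrange the binomial probabilities as $f_{[1]}\ge\dots\ge f_{[n+1]}$ and set $G(p)=\sum_iif_{[i]}$. The ordered binomial variable $\tilde X_p$ of [P] takes the value $n+1-i$ with probability $f_{[i]}$, so $\mathrm E\tilde X_p=n+1-G(p)$. Conjecture 7.4 of [P] is therefore the following statement.

**Proposition 5.1.** $G(p)<G(\frac12)$ for every $n\ge1$ and $p\ne\frac12$.

For $a\in\{0,\frac12,1,\dots,n\}$ let $p_a$ be the unique solution of $\mathrm E_p\operatorname{sgn}(X-a)=0$. These points increase from $p_0=0$ to $p_n=1$, and $p_{n/2}=\frac12$. Put
$$H_a=\mathrm E_{p_a}|X-a|+\tfrac14\mathrm P_{p_a}[X=a]=\mathrm E_{p_a}|X-a\pm\tfrac14|.$$

**Lemma 5.2** (proved in Appendix 2)**.** $H_a<H_{n/2}$ for $a\ne n/2$.

**Proof of Proposition 5.1.** The map $x\mapsto2|x-a-\frac14|+\frac12$ is a bijection from $\mathbb Z$ onto $\{1,2,\dots\}$. By the rearrangement inequality,
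$$G(p)\le2\,\mathrm E_p|X-a-\tfrac14|+\tfrac12,$$
with equality when $p=\frac12$ and $a=n/2$. The expectation is a Bernstein polynomial of a convex function, hence is convex in $p$. On $[p_a,p_{a+1/2}]$ it is therefore at most the linear interpolant of $H_a$ and $H_{a+1/2}$. By Lemma 5.2 this is less than $H_{n/2}$ unless $p=\frac12$. $\square$

**Remark 5.3.** Conjectures 7.5 and 7.6 of [P] assert that $\tilde X_p$ increases on $[\frac12,1]$ in mean and stochastically, respectively. Both are false. For $n=3$ and $\frac12\le p\le\sqrt3/(1+\sqrt3)=0.633\ldots$ we have $G(p)=4-6p+3p^2+2p^3$. Its derivative $6(p^2+p-1)$ is positive for $p>0.618\ldots$. $\square$

## 6. Repeated observations.

For independent multinomial observations $(X_{i1},\dots,X_{ik})$, $i=1,\dots,r$, the likelihood ratio test of the multinomial family against the uniform alternative rejects for large
$$L^*=\prod_{i,j}X_{ij}!\Big/\prod_jX_{+j}^{X_{+j}},\qquad X_{+j}=\sum_iX_{ij}.$$
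Conjecture 8.1 of [P] asserts that its null rejection probability is Schur-concave in $\mathbf p$, as it is for $r=1$.

**Proposition 6.1.** For $k=r=2$ and $n=5$, the null rejection probability need not be largest at $\mathbf p_{\rm ecp}$. Hence Conjecture 8.1 is false.

**Proof.** If $u,v$ are the two first-cell counts and $m=u+v$, then $1/L^*$ is proportional to $\binom5u\binom5vm^m(10-m)^{10-m}$. Up to exchanging observations or cells, its four smallest values occur at $(0,5)$, $(0,4)$, $(0,3)$, $(1,4)$. They are about $9.8$, $59.7$, $222.4$ and $244.1$ million. With $\theta=pq$, the test that rejects on the first three classes has rejection probability
$$2\theta^5+10\theta^4(p^2+q^2)+20\theta^3(p^4+q^4)=20\theta^3-70\theta^4+22\theta^5.$$
This is $0.0605\ldots$ at $p=\frac12$ and $0.0617\ldots$ at $p=\frac35$. $\square$

## Appendix 1

**Square roots of Poisson probabilities.** Let $\mathrm{po}_\nu(x)=e^{-\nu}\nu^x/x!$ and
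$$g(\nu)=\sum_{x\ge0}\sqrt{\mathrm{po}_\nu(x)},\qquad\ell=\log g,\qquad m_\nu=\sqrt{\mathrm{po}_\nu}/g(\nu).$$
For $X\sim m_\nu$, denote the mean and variance by $M(\nu)$ and $\sigma^2(\nu)$, and set $\phi_\nu(\alpha,t)=\mathrm E[e^{i\alpha X}\mathrm{po}_\nu(X)^{it}]$. All $\alpha$-integrals are over $[-\pi,\pi]$. Differentiation and Parseval's identity give
$$2\nu\ell'=M-\nu,\qquad4\nu^2\ell''=\sigma^2-2M,\qquad\int|\phi_\nu(\alpha,t)|^2d\alpha=\frac{2\pi}{g(\nu)^2}.\tag{5}$$

**Lemma A.1.** $-\nu^2\ell''(\nu)\ge\sqrt\nu/(8+8\sqrt\nu)$ for $\nu>0$.

Concavity of $\ell$ is a Poisson counterpart of Wang's (2026) theorem on Rényi entropies of Bernoulli sums. For the quantitative bound we adapt a known covariance-kernel proof of the one-dimensional Brascamp–Lieb inequality (cf. Saumard and Wellner (2019)).

**Proof.** Put $e_i=\sqrt i-\sqrt{i-1}$ and $C_{ij}=\operatorname{Cov}(1\{X\ge i\},1\{X\ge j\})\ge0$ for $i,j\ge1$. Because $\sqrt x\,m_\nu(x)=\sqrt\nu\,m_\nu(x-1)$,
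$$\sum_jC_{ij}e_j=\operatorname{Cov}(1\{X\ge i\},\sqrt X)=\sqrt i\,m_\nu(i).$$
By the symmetry of $C_{ij}$,
$$\sigma^2=\sum_{i,j}C_{ij}\le\sum_{i,j}C_{ij}\frac{e_j}{e_i}=\mathrm E\big[X+\sqrt{X(X-1)}\big]\le2M-\tfrac12\mathrm P[X\ge1].$$
Now use (5) and $m_\nu(1)=\sqrt\nu\,m_\nu(0)$. $\square$

**Lemma A.2.** There is a $C^\infty$ function $\Phi$ on $[0,1]\times\mathbb R^2$ such that for $\nu\ge1$,
$$g(\nu)\phi_\nu(\alpha,t)=e^{i\alpha\nu}\nu^{(1-s)/2}\,\Phi(\nu^{-1/2},\alpha\sqrt\nu,t),$$
and $\Phi(0,a,t)=(2\pi)^{(1-s)/2}s^{-1/2}e^{-a^2/(2s)}$.

**Proof.** Write $y=\nu^{-1/2}$ and $x=\nu(1+yu)$. For $y>0$ the identity defines $\Phi=y\sum_x(\sqrt\nu\,\mathrm{po}_\nu(x))^se^{iau}$. Insert a smooth cutoff $\chi(yu)$, where $\chi=1$ on $[-\frac14,\frac14]$ and $\chi$ is supported in $(-\frac12,\frac12)$. The omitted part and all its derivatives are $O(e^{-c\nu})$. By Stirling's series,
$$\log(\sqrt\nu\,\mathrm{po}_\nu(x))=-u^2h(yu)-\tfrac12\log(2\pi(1+yu))-B\Big(\frac{y^2}{1+yu}\Big).$$
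Here $h(v)=((1+v)\log(1+v)-v)/v^2$ is smooth and at least $\frac13$ for $|v|\le\frac12$, with $h(0)=\frac12$. The function $B$ is smooth on $[0,\infty)$, with $B(0)=0$.

The summand is therefore a Schwartz function of $u$ depending smoothly on $(y,a,t)$, including at $y=0$. By Poisson summation, $y$ times its sum differs from its integral by a function vanishing to infinite order at $y=0$. At $y=0$ the integral is Gaussian and has the stated value. $\square$

Differentiating $\Phi$ at $a=t=0$ shows that as $\nu\to\infty$,
$$g\sim(8\pi\nu)^{1/4},\quad M=\nu+O(1),\quad\sigma^2\sim2\nu,\quad\operatorname{Var}\log\mathrm{po}_\nu(X)=O(1).\tag{6}$$
Also $m_\nu\le C\nu^{-1/2}$ everywhere, and $m_\nu\ge c\nu^{-1/2}$ on $[\nu,\nu+4\sqrt\nu]$.

**Lemma A.3.** For large $\nu$, $|\alpha|\le\pi$ and $|t|\le\nu^2$,
$$|\phi_\nu(\alpha,t)|\le\exp\{-c\min(1,t^2+\nu\alpha^2)\}.$$

**Proof.** Let $\theta(x)=\alpha x+t\log\mathrm{po}_\nu(x)$ and
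$$d^2=2(1-|\phi_\nu|)=\min_{|\omega|=1}\mathrm E|e^{i\theta(X)}-\omega|^2.$$
Let $\nabla_h$ be the forward difference with integer step $1\le h\le\sqrt\nu$. For $r\le3$,
$$|e^{i\nabla_h^r\theta(x)}-1|\le\sum_{j=0}^r\tbinom rj|e^{i\theta(x+jh)}-\omega|.$$
Averaging over integers $x\in[\nu,\nu+\sqrt\nu]$ gives $d\ge c\min_x|e^{i\nabla_h^r\theta(x)}-1|$. For such $x$ and $r=2,3$, we have $|\nabla_h^r\theta(x)|=(1+o(1))|t|h^r\nu^{1-r}$.

For $|t|\le\nu$ take $r=2$ and $h=\lfloor(\nu/\max(1,|t|))^{1/2}\rfloor$. For $\nu<|t|\le\nu^2$ take $r=3$ and $h=\lfloor(\nu^2/|t|)^{1/3}\rfloor$. These choices give $d\ge c\min(1,|t|)$. For $|t|\le1$, the choice $r=1$, $h=\lfloor\min(\sqrt\nu,\pi/|\alpha|)\rfloor$ also gives $d\ge c\min(1,\sqrt\nu|\alpha|)-C|t|$. Together the two bounds prove the lemma. $\square$

**A product representation.** Suppose $\lambda_\infty>0$. Choose $\mu$ with $M(\mu)=\lambda$, and put $\sigma=\sigma(\mu)$, $\kappa=\sigma^2/\lambda$ and $\mu_j=kp_j\mu$. Then $\mu\asymp\sigma^2\asymp\lambda$ and $\kappa<2$. The limit of $\kappa$ lies in $(0,2)$ if $\lambda_\infty<\infty$ and equals $2$ otherwise. Define
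$$b(\nu)=\ell(\mu)+\ell'(\mu)(\nu-\mu)-\ell(\nu)\ge0,\qquad D=\sum_jb(\mu_j)=k\ell(\mu)-\sum_j\ell(\mu_j).$$
For $\mu\ge1$, Lemma A.1 gives
$$16\,b(\nu)\ge r-1-\log r,\qquad r=\max(\nu,1)/\mu.\tag{7}$$
Since $f_{\mathbf p}(\mathbf x)=\prod_j\mathrm{po}_{\mu_j}(x_j)/\mathrm{po}_{k\mu}(n)$,
$$A_{\mathbf p}(t)=e^{-D}\frac{|J_{\mathbf p}(t)|}{J_{\rm ecp}(0)},\qquad J_{\mathbf p}(t)=\sigma\sqrt{\frac k{2\pi}}\int\prod_j\phi_{\mu_j}(\alpha,t)\,e^{-in\alpha}d\alpha.\tag{8}$$
For independent $X_j\sim m_{\mu_j}$ we have, because some $\mu_j\ge\mu$,
$$|J_{\mathbf p}(t)|\le J_{\mathbf p}(0)=\sigma\sqrt{2\pi k}\;\mathrm P\big[\textstyle\sum X_j=n\big]\le C\sqrt k.\tag{9}$$

Let $X\sim m_\mu$, $U=(X-\lambda)/\sigma$ and $K(w)=\mathrm Ee^{wU}$. For real $w$, $(\log K)''(w)=\sigma^2(\mu e^{2w/\sigma})/\sigma^2$. Hence $K$ is uniformly bounded on each fixed vertical strip. Moreover
$$|\phi_\mu(\alpha,0)|\le e^{-c\min(1,\lambda\alpha^2)},\tag{10}$$
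by Lemma A.3 if $\lambda_\infty=\infty$, and because $m_\mu(0),m_\mu(1)\ge c$ otherwise.

In product integrals such as (8), we handle the range away from $\alpha=0$ by applying Cauchy–Schwarz and (5) to two factors and pointwise bounds to the rest. With (10) this gives the local limit theorem $J_{\rm ecp}(0)\to1$. It also shows that a sum of at least $k/3$ independent copies of $X$ has point probabilities $O(1/(\sigma\sqrt k))$.

**Proof of Lemma 3.2.** Let $\lambda_\infty=\infty$. The pmf $\sqrt{f_{\rm ecp}}/Z_{\rm ecp}(0)$ is that of $k$ independent copies of $X$ conditioned to have sum $n$. By the preceding paragraph, each half of the coordinates has bounded density with respect to its unconditioned law. Thus under this pmf, using (6),
$$\operatorname{Var}\log f_{\rm ecp}(\mathbf X)\le Ck,\qquad\mathrm E\sum_j|X_j-\lfloor\lambda\rfloor|\le B:=Ck\sqrt{1+\lambda}.$$
The first bound gives $A_{\rm ecp}(t)\ge1-Ckt^2$, so $\langle A_{\rm ecp}^2\rangle_{\rm lo}\ge c/\sqrt k$.

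The second bound holds trivially when $\lambda_\infty<\infty$. In every case, therefore, $\sum|X_j-\lfloor\lambda\rfloor|\le2B$ with probability at least $\frac12$. The positive and negative deviations of such a vector form two integer partitions of size at most $2B$. These determine the vector up to permutation. By the standard bound on the number of partitions, $f_{\rm ecp}$ takes at most $e^{C\sqrt B}$ values on this event. Hence $\tau\ge\frac12e^{-C\sqrt B}$. $\square$

**Proof of Lemma 3.3.** Put $z_j=(kp_j)^s$, so that $\sum|z_j|^2=k$. For fixed $t$, $Z_{\mathbf p}(t)$ is proportional to the homogeneous polynomial
$$\sum_{\mathbf x\in\mathcal S}\prod_jz_j^{x_j}/(x_j!)^s.\tag{11}$$
A common rotation of the $z_j$ preserves its modulus. Write
$$z_\bullet=\frac1k\sum_jz_j,\qquad\delta(z)=\min(1,\sqrt\lambda\,|z-1|),\qquad S=\sum_j\delta(z_j)^2.$$
We shall show that after a suitable rotation, uniformly in $t$,
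$$A_{\mathbf p}(t)\le e^{V^*-c\min(1,S)}A_{\rm ecp}(t)+\text{negl.}\tag{12}$$

This suffices. If all $p_j>0$, take $\gamma=\log(p_i/p_j)$ with $p_i\ne p_j$. The inequalities $|z-1|\ge\frac12\big|z/|z|-1\big|$ and $\lambda\ge1/k$ give $S\ge|1-e^{i\gamma t}|^2/(8k)$ for every rotation. If some $p_j=0$ then $S\ge1/k$, and any $\gamma\ne0$ will do. Now square (12), using $A_{\rm ecp}\le1$.

*Step 1: the case $\lambda_\infty=0$.* Let $E(\zeta)=\sum_x\zeta^x/(x!)^s$. Uniformly in $t$, $\log E(\zeta)=\zeta+O(|\zeta|^2)$ is analytic for $|\zeta|\le\frac14$. Everywhere $|E(\zeta)|\le\sqrt2e^{|\zeta|^2}$, by Cauchy–Schwarz. Rouché's theorem gives $\zeta=\lambda+O(\lambda^2)$ with $\zeta E'(\zeta)/E(\zeta)=\lambda$.

Put $P(z)=E(\zeta z)/E(\zeta)$. Then $P(1)=1$ and $P'(1)=\lambda$. For $|z|\le1/(8\lambda)$ we have $(\log P)''=O(\lambda^2)$, and for larger $|z|$ we have $\log|P(z)|\le C\lambda^2|z|^2$. Hence for all $z$,
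$$|P(z)|e^{-\lambda(|z|^2-1)/2}\le e^{-\lambda|z-1|^2/4}.\tag{13}$$

The integral $I(\mathbf z)=\sqrt n\int\prod_jP(z_je^{i\alpha})e^{-in\alpha}d\alpha$ is proportional to (11). Since $k\log P(e^{i\alpha})=n(e^{i\alpha}-1)+O(\lambda n\alpha^2)$,
$$|I(\mathbf 1)|=2\pi\sqrt n\,\mathrm{po}_n(n)+O(\lambda)\ge c.$$
Rotate so that $z_\bullet\in[0,1]$, and let $S'=\lambda\sum|z_j-1|^2=2n(1-z_\bullet)\ge S$. Then
$$\lambda\sum_j|z_je^{i\alpha}-1|^2=2n(1-z_\bullet\cos\alpha)\ge\max(S',cn\alpha^2),$$
so (13) gives $|I(\mathbf z)|\le Ce^{-S'/8}$. This proves (12) when $S'$ exceeds a large constant.

For bounded $S'$, all $|z_j|\le1/(8\lambda)$. Taylor expansion about $z_\bullet e^{i\alpha}$ gives
$$\prod_jP(z_je^{i\alpha})=P(z_\bullet e^{i\alpha})^k(1+O(\lambda S')),$$
while $|P(z_\bullet e^{i\alpha})|^k\le e^{-cn\alpha^2}$ by (13). By homogeneity,
$$|I(\mathbf z)/I(\mathbf 1)|\le z_\bullet^n+O(\lambda S')\le e^{-S'/2}+O(\lambda S')\le e^{-S'/4}.$$

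*Step 2: frequencies with cancellation.* From now on $\lambda_\infty>0$. Choose $\eta\to0$ with $\varepsilon+V^*=o(\eta^2)$, so that $\sqrt k\,e^{-c\eta^2k}$ is negligible. Let
$$\rho_\nu=\max_\alpha|\phi_\nu(\alpha,t)|=\max_\alpha\Big|\sum_xm_\nu(x)(x!)^{-it}e^{i\alpha x}\Big|,$$
and suppose that $\rho_\mu\le1-\eta$. Since $\|\nu\,\partial_\nu m_\nu\|_1\le\sigma(\nu)/2$ and $\mu_j=\mu|z_j|^2$, we have $|\rho_{\mu_j}-\rho_\mu|\le C\delta(|z_j|)$.

If $\lambda_\infty=\infty$, this difference is $O(\sqrt V)=o(\eta)$. Then (5) and (8) give $A_{\mathbf p}(t)\le C\sqrt k(1-\eta/2)^{k-2}$. If $\lambda_\infty<\infty$, Lemma A.1 shows that each $j$ has $\rho_{\mu_j}\le1-\eta/2$ or $b(\mu_j)\ge c\eta^2$. Then (8) gives $A_{\mathbf p}(t)\le C\sqrt ke^{-c\eta^2k}$. In both cases $A_{\mathbf p}(t)$ is negligible and (12) holds.

*Step 3: a saddle point at the remaining frequencies.* Now let $\rho_\mu>1-\eta$. All estimates below are uniform in such $t$. There is a unimodular function $\xi(x)=\omega(x!)^{-it}e^{i\alpha_tx}$ with $\mathrm E|\xi(X)-1|^2\le2\eta$. By Cauchy–Schwarz,
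$$K_t(w):=\mathrm E[\xi(X)e^{wU}]=K(w)+o(1)$$
on each vertical strip. As $K'(w)=w+O(|w|^2)$, Rouché's theorem gives $w_t=o(1)$ with $K_t'(w_t)=0$. Near $0$, the function $\Lambda(w)=\log\{K_t(w_t+w)/K_t(w_t)\}$ satisfies
$$\Lambda(0)=\Lambda'(0)=0,\qquad\Lambda''(w)=1+o(1)+O(|w|).\tag{14}$$
Now define
$$P(z)=\frac{\mathrm E[\xi(X)e^{w_tU}z^X]}{K_t(w_t)},\qquad N(z)=|P(z)|e^{-\lambda(|z|^2-1)/2},\qquad v(z)=\lambda(|z|-1)^2.$$
For small $\delta=\delta(z)$ we have $\log P(z)=\lambda\log z+\Lambda(\sigma\log z)$. Hence $P(1)=1$, $P'(1)=\lambda$, and
$$(\log P)''(z)=\lambda\{\kappa-1+o(1)+O(\delta)\}.\tag{15}$$
Since $\lambda\operatorname{Re}[(z-1)^2]=2v(z)-\delta^2+O(\delta^3)$, it follows that
$$\log N(z)=(\kappa-1)v(z)-\tfrac\kappa2\delta^2+(o(1)+O(\delta))\delta^2.\tag{16}$$

We claim that
$$N(z)\le\begin{cases}e^{-c\delta(z)^2}&\text{for all }z,\text{ if }\lambda_\infty<\infty,\\ e^{v(z)-c\delta(z)^2}&\text{when }v(z)=o(1),\text{ if }\lambda_\infty=\infty.\end{cases}\tag{17}$$
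For $\delta$ below a small constant this follows from (16), from $v\le\delta^2$, and from the limits of $\kappa$. For larger $\delta$ it suffices to show $N\le1-c$.

If $\lambda_\infty=\infty$ and $v(z)=o(1)$, then $N(z)=|\phi_\mu(\arg z,0)|+o(1)$, and (10) applies. If $\lambda_\infty<\infty$, then $P(z)-\mathrm Ez^X\to0$ locally uniformly, and (5) gives
$$|\mathrm Ez^X|\,e^{-\lambda(|z|^2-1)/2}\le\mathrm E|z|^X\,e^{-\lambda(|z|^2-1)/2}=e^{-b(\mu|z|^2)}\le1.$$
At the limiting value of $\mu$, one of these inequalities is strict unless $z=1$. This handles bounded $z$. The same identity, with $b(\nu)\ge c\nu$ for large $\nu$ and $w_t=o(1)$, gives $N(z)\le Ce^{-c|z|^2}$ for large $z$. Thus (17) holds.

For $z$ as in (17), Parseval's identity and $\max m_\mu\le C/\sigma$ also give
$$\int N(ze^{i\alpha})^2d\alpha\le C/\sigma.\tag{18}$$
(When $\lambda_\infty<\infty$ this is immediate from $N\le1$.)

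*Step 4: comparison of the integrals.* The integral
$$I(\mathbf z)=\sigma\sqrt{\frac k{2\pi}}\int\prod_jP(z_je^{i\alpha})\,e^{-in\alpha}d\alpha$$
is proportional to (11). Rotate $\mathbf z$ so that $S(\alpha)=\sum\delta(z_je^{i\alpha})^2$ is least at $\alpha=0$. Because $\delta(e^{i\alpha})\le\delta(ze^{i\alpha})+\delta(z)$,
$$S(\alpha)\ge\max\{S,\ k\,\delta(e^{i\alpha})^2/4\}.$$
Because $\sum|z_j|^2=k$, the modulus of the integrand is
$$R(\alpha)=\prod_jN(z_je^{i\alpha})\le e^{V^*-cS(\alpha)}.\tag{19}$$
By (17) and (18), the part of $I$ outside the arc $\sqrt\lambda|\alpha|\le\eta$ is negligible. On the arc, (14) shows that the integrand of $I(\mathbf 1)$ is $\exp\{-(1+o(1))k\sigma^2\alpha^2/2\}$. So $I(\mathbf 1)\to1$, and the same holds with the integrand replaced by its modulus.

It remains to prove
$$|I(\mathbf z)|\le e^{V^*-c\min(1,S)}|I(\mathbf 1)|+\text{negl.}\tag{20}$$
If no $c>0$ worked uniformly, we could choose a subsequence, with one $t$ for each term, along which (20) fails for every fixed $c$ and $S\to S_\infty\in[0,\infty]$. We exclude each possibility.

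(a) *$S_\infty=\infty$.* On the arc $R(\alpha)\le Ce^{-cS-ck\sigma^2\alpha^2}$, so $I(\mathbf z)\to0$.

(b) *$0<S_\infty<\infty$.* All but $S/\eta^2=o(k)$ indices have $\delta(z_j)\le\eta$. On the arc, by (14), the logarithm of the product of their factors in (19) has second derivative $-(1+o(1))k\sigma^2$. Every subproduct in (19) is at most $1+o(1)$. Hence on the arc, with $\alpha_*$ the maximizer of that product there,
$$R(\alpha)\le(1+o(1))\min\big\{e^{-cS},\ e^{-(1-o(1))k\sigma^2(\alpha-\alpha_*)^2/2}\big\}.$$
Therefore $\limsup|I(\mathbf z)|\le(2\pi)^{-1/2}\int_{\mathbb R}\min(e^{-cS_\infty},e^{-u^2/2})\,du<1$.

(c) *$S_\infty=0$.* Near $\alpha=0$, $S(\alpha)=2n(1-\operatorname{Re}(z_\bullet e^{i\alpha}))$. Minimality gives $z_\bullet=1-S/(2n)$. Put $y_j=z_j/z_\bullet$. Then $\sum(y_j-1)=0$ and $\lambda\sum|y_j-z_j|^2=o(S)$. By (15), uniformly on the arc,
$$\sum_j\log P(y_je^{i\alpha})-k\log P(e^{i\alpha})=\tfrac12(\kappa-1)\lambda\sum_j(z_j-1)^2+o(S).$$
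The main term does not depend on $\alpha$, and its real part is $(\kappa-1)(V-S/2)+o(S)$. The part of $I(\mathbf y)$ outside the arc is negligible as before, since $\lambda(\sum|y_j|^2-k)=\lambda\sum|y_j-1|^2=o(1)$. Finally $I(\mathbf z)=z_\bullet^nI(\mathbf y)$ and $z_\bullet^n\le e^{-S/2}$, so
$$|I(\mathbf z)|\le\exp\{(\kappa-1)V-\kappa S/2+o(S)\}\,|I(\mathbf 1)|+\text{negl.}$$
As $V\le S$, the exponent is at most $V^*-cS$.

This proves (20), hence (12). $\square$

**Proof of Lemma 3.4.** If $D\ge\log k$ along a subsequence, then (8) and (9) give $\langle A_{\mathbf p}^2\rangle\le C/k$. So assume $D<\log k$. By (7), at least half of the $\mu_j$ lie in $[\mu/2,2\mu]$. Lemma A.3 and (5) then give
$$|J_{\mathbf p}(t)|\le Ce^{-ck\min(1,t^2)},\qquad|t|\le T:=\mu^{3/2}.$$
By Lemma 2.2(ii), the integral of $A_{\mathbf p}^2$ over every interval of length $T$ is at most $Ce^{-2D}/\sqrt k$. Consequently
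$$\langle A_{\mathbf p}^2\rangle_{\rm lo}\le\frac{Ce^{-2D}}{\sqrt k},\qquad\langle A_{\mathbf p}^2\rangle_{\rm hi}\le\frac{C}{T\sqrt k}+Ce^{-ck}.$$
These bounds also apply to $\mathbf p_{\rm ecp}$. They give (3), and they give the first alternative if $D\to\infty$.

It remains to prove (2) for bounded $D$. By (7), all $\mu_j\asymp\mu$ and
$$D\ge c\sum_j(\mu_j/\mu-1)^2\ge cV/\lambda.$$
For $\nu\asymp\mu$, $|t|\le1$ and $|\alpha|\le\mu^{-1/2}$, Lemma A.2 gives
$$\log\{g(\nu)\phi_\nu(\alpha,t)\}=\tfrac{1-s}2\log\nu+(\text{affine in }\nu)+y\Psi(y,a,t),$$
where $y=\nu^{-1/2}$, $a=\alpha\sqrt\nu$ and $\Psi$ is smooth. Since $2\nu\partial_\nu=a\partial_a-y\partial_y$, the last term has second $\nu$-derivative $O(\mu^{-5/2})$. Using $\sum(\mu_j-\mu)=0$, we obtain
$$\sum_j\log\frac{g(\mu_j)\phi_{\mu_j}(\alpha,t)}{g(\mu)\phi_\mu(\alpha,t)}=\frac{1-s}2\sum_j\log\frac{\mu_j}\mu+o(D).$$
At $\alpha=t=0$ the left side is $-D$. It follows that $\prod_j\phi_{\mu_j}=e^{2itD}\phi_\mu^k\,(1+o(D))$. By Lemma A.3 the range $|\alpha|>\mu^{-1/2}$ is negligible, and
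$$|J_{\mathbf p}(t)|\le|J_{\rm ecp}(t)|+o(D)e^{-ckt^2}+\text{negl.},\qquad|t|\le1.$$
Thus $\langle A_{\mathbf p}^2\rangle_{\rm lo}\le e^{-2D}\langle A_{\rm ecp}^2\rangle_{\rm lo}+o(D/\sqrt k)+\text{negl.}$ Lemma 3.2 now gives (2). $\square$

**Proof of Lemma 3.5.** Formulas (7)–(9) remain valid for fixed $k$. It suffices to consider sequences with $kp_j\to r_j$, where $\sum r_j=k$.

Suppose first that all $r_j>0$. By Lemma A.2, up to a unimodular factor independent of $a$,
$$e^{-ia\mu_j/\sqrt\mu}\,\phi_{\mu_j}(a/\sqrt\mu,t)\,1\{|a|\le\pi\sqrt\mu\}\to(2s)^{-1/2}e^{-r_ja^2/(2s)}.$$
By (5) and (6), the squared $L^2$ norm of the left side tends to $\sqrt{\pi/(2r_j)}$, which is that of the right side. So the convergence holds in $L^2$, and the product of these $k\ge2$ bounded functions converges in $L^1$. Since $k\mu-n=O(1)$, we get
$$|J_{\mathbf p}(t)|\to|2s|^{-(k-1)/2}.$$

By (9), bounded convergence applies. Lemma 2.2(ii) shows that the long-run mean of $|J_{\mathbf p}|^2$ has upper limit at most $(2/T)\int_{-T}^T|2s|^{1-k}dt$ for every $T$, so it tends to $0$. Thus $\langle|J_{\mathbf p}|^2\rangle$ has a positive limit that does not depend on $(r_j)$. Hence
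$$Q(\mathbf p)/Q(\mathbf p_{\rm ecp})=e^{-2D}(1+o(1))\le1+o(1).$$
If some $r_j=0$, then $D\to\infty$ by (7), and the ratio tends to $0$ by (9). $\square$

## Appendix 2

**Proof of Lemma 5.2.** By symmetry let $a>n/2$. Since $H_n=\frac14<\frac12\le H_{n/2}$, assume also $a<n$. We use the trigamma bound $\psi'(x)>1/x+1/(2x^2)$ and de Moivre's identity (cf. Diaconis and Zabell (1991)):
$$\mathrm E_p[(X-np)1\{X\ge j\}]=jqf_p(j).$$
At $p=p_a$ we have $\mathrm E|X-a|=\mathrm E[(X-np)\operatorname{sgn}(X-a)]$. Therefore, with $p=p_a$ in each case,
$$H_{j-1/2}=2jqf_p(j),\qquad H_j=\{jq+(n-j)p+\tfrac14\}f_p(j).\tag{21}$$
Let $\beta_n=n!/\{2^n\Gamma(\frac n2+1)^2\}$. Then
$$(\tfrac n2+\tfrac14)\beta_n\le H_{n/2}.\tag{22}$$
For even $n$ this is an equality. For odd $n$, $H_{n/2}=n!/\{2^n\Gamma(\frac{n+1}2)^2\}$, and (22) is Watson's (1959) inequality $\Gamma(x+1)^2>(x+\frac14)\Gamma(x+\frac12)^2$, $x\ge0$, at $x=n/2$.

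*Half-integers $a=j-\frac12$.* Put $N=n+1$ and $l=N-j$. Maximizing (21) over $p$ gives
$$H_a\le B_j:=\frac{2\,n!}{N^N}\cdot\frac{j^j}{\Gamma(j)}\cdot\frac{l^l}{\Gamma(l)}.$$
The function $x^x/\Gamma(x)$ is strictly log-concave, so $B_j$ strictly decreases for $j\ge N/2$. For odd $n$, $B_{N/2}=H_{n/2}$ and we are done. For even $n$,
$$B_{n/2+1}=\tfrac N2\beta_n(1-N^{-2})^{(N+1)/2}<\tfrac N2\beta_n\big(1-\tfrac1{2N}\big)=H_{n/2},$$
because $-\log(1-\frac1{2N})<\frac1{2N-1}\le\frac{N+1}{2N^2}$.

*Integers $a=j$.* Put $l=n-j\ge1$ and $d=j-l>0$. Then $n\ge3$ and $jl\ge2$. The expression for $H_j$ in (21) is log-concave in $p$. With $j'=j+\frac34$ and $l'=l+\frac34$, its logarithmic derivative at $p=j'/(n+\frac32)$ is
$$(n+\tfrac32)\,d\left[\frac3{4j'l'}-\frac1{(j+\frac14)l'+(l+\frac14)j'}\right].$$
This is positive, since $(j+\frac14)/j'$ and $(l+\frac14)/l'$ are at least $\frac57$. The maximizer therefore lies to the right of this point. Bound the decreasing linear factor by its value at this point, and $f_p(j)$ by its maximum. This gives
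$$H_j\le(\tfrac n2+\tfrac14)(1-\theta z)f_{j/n}(j),\qquad z=\frac{d^2}{n^2},\quad\theta=\frac{n^2}{(n+\frac12)(n+\frac32)}.$$
Log-concavity of $x^{x+1/2}/\Gamma(x+1)$ gives $f_{j/n}(j)\le\beta_n(1-z)^{-1/2}$. The inequality $(1-\theta z)^2<1-z$ is equivalent to $4jl>(2+\frac3{4n})^2$, which holds because $8>\frac{81}{16}$. Now (22) gives $H_j<H_{n/2}$. $\square$

**Proof of Theorem 4.1.** By symmetry, and since $Q(1)=1<Q(\frac12)$, assume $\frac12<p<1$. Write $f=f_p$. By strict log-concavity, $f$ takes each value at most twice. Hence
$$Q(p)=G(p)+\Delta(p),$$
where $\Delta(p)\le\frac12$ is the sum of the distinct values taken twice. For odd $n$, $\Delta(\frac12)=\frac12$, and Proposition 5.1 completes the proof.

Let $n$ be even. Then $\Delta(\frac12)=(1-\beta_n)/2$, because the central probability is untied. (This corrects the value $\frac12$ in Lemma 7.3(ii) of [P].) By Proposition 5.1 it suffices either to show $\Delta(p)\le\Delta(\frac12)$ or to evaluate $Q(p)$ directly. At $p=n/(n+1)$,
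$$Q(p)=1+\frac n{n+1}+\Big(\frac n{n+1}\Big)^n<\frac52,$$
whereas $Q(\frac12)=1+\mathrm E_{1/2}|2X-n|\ge\frac52$ for $n\ge4$. A tie $f(x)=f(y)$ with $x<y$ requires $x+y>n$.

*The case $n=2$.* The only tie occurs at $p=\frac23$, where $Q=\frac{19}9$.

*The case $n=4$.* The possible tied pairs are $(3,4)$, $(2,3)$, $(1,4)$ and $(2,4)$. They occur at the distinct values $p/q=4,\ \frac32,\ 4^{1/3},\ \sqrt6$. The first was just treated. The second gives $Q(\frac35)=\frac{1556}{625}<\frac52$. For the last two, $\Delta(p)=p^4<(\frac57)^4<\frac5{16}=\Delta(\frac12)$.

*The case $n\ge6$.* Here $\Delta(\frac12)\ge\frac{11}{32}$, so it suffices to prove $\Delta(p)\le\frac13$ for $p\ne n/(n+1)$.

First, the pairs $(x,y)$ and $(x-1,y+1)$, with $x<y$, cannot both be tied. Put $N=n+1$, $m=x+y+1$ and $\rho(u)=f(u)/f(u-1)$. Then
$$\rho(u)\rho(m-u)=\frac{p^2}{q^2}\Big(1+\frac{N(N-m)}{u(m-u)}\Big).$$
The two ties would make this equal to $1$ at $u=x$, which forces $m\ne N$. Its values for $x<u\le y$ would then lie strictly on one side of $1$. This is impossible, since their product is $(f(y)/f(x))^2=1$.

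Consequently, in the decreasing arrangement of the probabilities, every tied pair other than a double mode is immediately preceded by a larger untied value. Group each such pair with that value. The groups are disjoint, and each has mass at least three times its contribution to $\Delta$. This proves $\Delta\le\frac13$ if the mode is unique.

Otherwise $p=j/N$ and $f(j-1)=f(j)$, where $j>l:=N-j\ge2$ and
$$\rho(j+i)=\frac{1-i/l}{1+i/j}.$$
Now $\rho(j-i)\rho(j+i)<1$ for $i=1,2$, while
$$\frac{f(j+1)}{f(j-3)}=\frac{(l+2)(l^2-1)}{l^3}\cdot\frac{j^3}{(j-2)(j^2-1)}>1.$$
So the three values following the double mode are $f(j-2)>f(j+1)>f(j-3)$, and all three are untied. The first two belong to no previous group.

If $l\ge3$, then $j\ge4$ and
$$f(j-2)+f(j+1)\ge(\tfrac9{16}+\tfrac8{15})f(j)>f(j).$$
If $l=2$, then $j\ge5$ and $j+1=n$, so there is no other tie, and
$$f(j-2)+f(j+1)+f(j-3)\ge(\tfrac8{15}+\tfrac5{12}+\tfrac4{25})f(j)>f(j).$$
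In either case the double mode also lies in a group of mass at least $3f(j)$, disjoint from the other groups. Hence $\Delta\le\frac13$. $\square$
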